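# ON THE DELAY OF CONVERGENCE OF BACKWARD STABLE MINIMAL RESIDUAL METHODS FOR NORMAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a normal matrix has at most $n$ distinct eigenvalues and condition number at most $\kappa$, then exact GMRES terminates within $n$ steps. A backward stable implementation works, in effect, with a matrix at some relative distance $\varepsilon$ from the given one. We determine the largest delay that such a perturbation can cause. Let $\alpha=n\log\kappa/\log(1/\varepsilon)$ and $D(\alpha)=2e^{\sqrt{1+\alpha}-1}/(1+\sqrt{1+\alpha})$. For fixed $\kappa>1$ and $\alpha>0$ and for $\varepsilon\to0$, the worst-case number of steps needed to reduce the residual by the factor $\varepsilon$ lies asymptotically between $nD(\alpha)$ and $2nD(\alpha)$. If instead $\alpha\to\infty$ with $\log n=o(\log(1/\varepsilon))$, it equals $n\exp((1+o(1))\sqrt\alpha)$, which can be superpolynomial in $n$ even for $\kappa=2$. For suitable matrices of large order, Gaussian errors in the matrix-vector products cause the same slow convergence. We also treat arbitrary normal matrices on which exact GMRES reaches the accuracy $\varepsilon$ in $n$ steps for every right-hand side. For $\kappa\ge2$ and $\varepsilon$ below a fixed negative power of $\kappa n$, we obtain an upper bound whose exponent is optimal up to a factor of order $\log\alpha$. No such bound holds for general nonnormal matrices.

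**Key words.** minimal residual methods, GMRES, backward stability, delay of convergence, normal matrices, Green's function

**AMS subject classifications.** 65F10, 65G50, 30C85, 31A15

## 1. Introduction.

Let $Ax=b$ be a linear system with a nonsingular matrix $A\in\mathbb C^{N,N}$, scaled so that $\|A\|=1$, and let $r_0$ be the initial residual. In exact arithmetic a minimal residual (MR) method such as GMRES [19] produces residuals with

$$\|r_m\|=\min_{p\in\mathcal P_m}\|p(A)r_0\|, \tag{1.1}$$

where $\mathcal P_m$ is the set of polynomials of degree at most $m$ with $p(0)=1$.

Rounding errors can limit the final accuracy, and they can delay the step at which it is reached. The first effect is well understood. Liesen, Rozložník and Strakoš [15] explained how it depends on the choice of the basis, and the Householder and modified Gram-Schmidt implementations of classical GMRES are backward stable [6, 18]. The stability theorems guarantee the final accuracy by step $N$. They do not compare the number of steps with the number needed in exact arithmetic. That comparison is our subject.

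As recalled in Section 5, a stable implementation generates an exact Krylov subspace of a nearby matrix $A+E$. We therefore study

$$R_m(A,\varepsilon)\equiv\max_{\|E\|\le\varepsilon}\ \max_{\|r_0\|=1}\ \min_{p\in\mathcal P_m}\|p(A+E)r_0\|. \tag{1.2}$$

Suppose that $A$ is normal, that $\kappa(A)\le\kappa$, and that the exact method needs at most $n$ steps for every $r_0$. How large must $m$ be to make (1.2) small?

The perturbation bounds in [20, 2] apply a residual polynomial of $A$, or a power of it, to $A+E$; see also the cluster bounds in [1]. Such bounds need $\varepsilon$ to be small relative to the sensitivity of that polynomial, which can be exponential in $n$. For the conjugate gradient method, Greenbaum [10] showed that rounding errors act like a replacement of the eigenvalues by tight clusters. The result closest to ours was obtained in this model by Musco, Musco and Sidford [17]. They constructed a positive spectrum with $O(\log\kappa\log(1/\varepsilon))$ points whose clusters require a degree that grows like a power of $\kappa$. Their gap needs a growing condition number. We know of no earlier sharp bound for the delay in terms of the exact iteration count and the precision.

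We show that the delay is governed by one parameter. Put

$$L\equiv\log\kappa,\qquad t\equiv\log\frac1\varepsilon,\qquad \alpha\equiv\frac{nL}{t},\qquad D(\alpha)\equiv\frac{2\,e^{\sqrt{1+\alpha}-1}}{1+\sqrt{1+\alpha}}. \tag{1.3}$$

The function $D$ increases from $D(0)=1$, and $\log D(\alpha)\sim\sqrt\alpha$ as $\alpha\to\infty$. For normal matrices with at most $n$ distinct eigenvalues, fixed $\kappa$ and $\alpha$, and $\varepsilon\to0$, the worst-case number of steps for the accuracy $\varepsilon$ is $nD(\alpha)$ to within a factor of two.

In Section 2 we solve the underlying extremal problem for the Green's function of $n$ small discs. Section 3 extends the estimate to sets on which a polynomial of degree $n$ is small. Section 4 applies these results to (1.2) and contains the main results, Theorems 4.2 and 4.3. Section 5 treats implementations and random errors.

We use $\|\cdot\|$ for the 2-norm, $B(z,r)$ for an open disc, and $\mathbb D$ for $B(0,1)$. The measure $|\Theta|$ of a set of angles is normalized so that the full circle has measure one. Integrals without a differential are taken with respect to area. The letters $c,C$ denote positive absolute constants, which may change from line to line.

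## 2. Basic bounds for unions of small discs.

In this section and the next, $\Lambda$ is a nonempty finite subset of the annulus $1/\kappa\le|z|\le1$, where $\kappa>1$. We write $\Lambda_\delta$ for the union of the closed discs of radius $\delta$ centered at its points, and $\Omega$ for the unbounded component of $\mathbb C\setminus\Lambda_\delta$. Let $g$ be the Green's function of $\Omega$ with pole at infinity, extended by zero. It is continuous and subharmonic in $\mathbb C$, harmonic off $\Lambda_\delta$, positive exactly in $\Omega$, and $g(z)=\log|z|+O(1)$ at infinity.

The number $e^{-g(0)}$ is the asymptotic convergence factor of $\Lambda_\delta$; see [5]. We ask how small $g(0)$ can be, and we begin with an estimate for $\log g$.

**LEMMA 2.1.** *Suppose that $\varphi:\mathbb C\to[0,1]$ is Lipschitz, vanishes on $\Lambda_\delta$, and equals one near infinity. Then*

$$\int_{\Omega\cap\{\varphi=1\}}|\nabla\log g|^2\le\int|\nabla\varphi|^2. \tag{2.1}$$

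*Proof.* Replacing $\varphi$ by $(\varphi-\eta)^+/(1-\eta)$ and letting $\eta\to0$, we may assume that $\varphi$ vanishes near $\Lambda_\delta$. In $\Omega$ the function $w=\log g$ satisfies $\Delta w=-|\nabla w|^2$, so

$$\operatorname{div}(\varphi^2\nabla w)=|\nabla\varphi|^2-|\nabla\varphi-\varphi\nabla w|^2 .$$

Integrate over $\Omega\cap B(0,R)$. The boundary term is $O(1/\log R)$, and $\nabla\varphi=0$ almost everywhere on $\{\varphi=1\}$. Letting $R\to\infty$ gives (2.1). □

This is Picone's identity, used as in Moser's logarithmic estimate [16]. For a set $Z$ of at most $n$ points and radii $r'<r$, we will use the cutoff

$$\varphi(z)=\min\Big\{1,\frac{\log^+(\operatorname{dist}(z,Z)/r')}{\log(r/r')}\Big\},\qquad \int|\nabla\varphi|^2\le\frac{2\pi n}{\log(r/r')}. \tag{2.2}$$

**THEOREM 2.2.** *Suppose that $\Lambda$ has at most $n$ points, $0<\eta\le1/2$, and $\tau\equiv\log(\eta/(\kappa n\delta))>0$. Let $L'\equiv(L+4\eta)/(1-\eta)$. Then $g(0)>0$ and*

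$$\frac1{g(0)}\le\Big(\frac3\eta\Big)^{3\eta}\,\frac n\tau\,D\Big(\frac{nL'}{\tau}\Big). \tag{2.3}$$

*Proof.* Put $r=\eta/(\kappa n)$, so that $\tau=\log(r/\delta)$. Each disc $B(\lambda,r)$, $\lambda\in\Lambda$, subtends an angle of at most $\pi\eta/n$ at the origin. Hence there is a set $\Theta$ of directions, $|\Theta|=1-\eta$, whose rays miss all these discs. These rays lie in $\Omega$, so $g(0)>0$.

Write $z=e^{s+i\theta}$ and $w=\log g$. Let $W(s)$ and $W_\Theta(s)$ be the means of $w$ over all $\theta$ and over $\Theta$. Define

$$e^{s_0}=1/\kappa-\delta,\qquad e^{s_1}=(1+\delta)(1+\eta),\qquad y=\frac1{2\pi}\int_{|z|>e^{s_1}}|\nabla w|^2 .$$

Since $\delta\kappa<\eta$, we have $s_1-s_0\le L+4\eta$. The cutoff (2.2) with $Z=\Lambda$ and $r'=\delta$ equals one on the rays and for $|z|\ge e^{s_1}$. Lemma 2.1 and conformal invariance of the Dirichlet integral give

$$(1-\eta)\int_{s_0}^{s_1}W_\Theta'(s)^2\,ds\le\frac n\tau-y .$$

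By the Cauchy-Schwarz inequality,

$$W_\Theta(s_1)-W_\Theta(s_0)\le\{L'(n/\tau-y)\}^{1/2}. \tag{2.4}$$

We estimate the two terms on the left. Since $g$ is harmonic for $|z|<e^{s_0}$, Jensen's inequality gives

$$W_\Theta(s_0)\le\log\frac{g(0)}{1-\eta}. \tag{2.5}$$

For $s\ge s_1$, the equation $\Delta w=-|\nabla w|^2$ shows that $-W''$ is the mean of $w_s^2+w_\theta^2$. As $W'(\infty)=0$, it follows that $W'(s_1)=y$. It also follows that $W''+(W')^2\le0$, so $e^W$ is concave. Since $e^{W(s)}/s\to1$, the derivative of $e^W$ is at least one. Thus $W(s_1)\ge-\log y$.

The function $g(z)-\log(|z|/(1+\delta))$ is nonnegative, bounded and harmonic for $|z|>1+\delta$. By Harnack's inequality, $w$ oscillates by at most $2\log(3/\eta)$ on $|z|=e^{s_1}$. Therefore

$$W_\Theta(s_1)\ge-\log y-2\eta\log(3/\eta). \tag{2.6}$$

Combining (2.4)–(2.6), and using $-\log(1-\eta)\le\eta\log(3/\eta)$, we get

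$$1/g(0)\le(3/\eta)^{3\eta}\,y\,\exp\big(\{L'(n/\tau-y)\}^{1/2}\big).$$

Put $a=nL'/\tau$ and $\xi=\{L'(n/\tau-y)\}^{1/2}$. Then $ye^\xi=(a-\xi^2)e^\xi/L'$. This is largest for $\xi=\sqrt{1+a}-1$, where it equals $(n/\tau)D(a)$. □

No separation of the points is assumed. The next theorem shows that (2.3) is asymptotically attained. To compare the two statements, note that

$$Q=2k+k^2L,\quad k>0\qquad\Longrightarrow\qquad Q\,D(QL)=2k\,e^{kL}. \tag{2.7}$$

**THEOREM 2.3.** *Suppose that $0<\delta<1$ and $k>0$. Let $q$ be a positive integer with $\sigma\equiv kL/q\le1/2$, and let*

$$\tau\ge\max\{4/\sigma^2,\ e^{\sigma/2}\log(2/\delta)+1\}.$$

*Then there are a set $\Lambda\ni1$ in the annulus, with at most $\tau e^\sigma(2k+k^2L)+q+1$ points, and weights $\mu_\lambda>0$ with sum one, such that for all $m$ and all $p\in\mathcal P_m$,*

$$\sum_{\lambda\in\Lambda}\frac{\mu_\lambda}{2\pi}\int_0^{2\pi}\log|p(\lambda+\delta e^{i\theta})|\,d\theta\ \ge\ -\frac{m}{2k\,e^{kL}}. \tag{2.8}$$

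*Proof.* Let $h=L/q$, $s_j=-jh$ and $w_j=e^{-ks_j}$ for $j=0,\dots,q$. Let $W$ be the continuous piecewise linear function with nodes $s_j$ and values $w_j$ that is constant for $s\ge0$ and has slope $-2ke^{kL}$ for $s\le-L$. Then

$$W(s)=1+\sum_jc_j(s_j-s)^+,\qquad \sum_jc_j=2ke^{kL},$$

where

$$\frac{c_0}{w_0}=k\,\frac{e^\sigma-1}\sigma,\qquad \frac{c_j}{w_j}=\frac{4k\sinh^2(\sigma/2)}{\sigma}\quad(0<j<q),\qquad \frac{c_q}{w_q}=2k-k\,\frac{1-e^{-\sigma}}\sigma .$$

The first and last ratios lie in $[k,ke^\sigma]$, and the others lie in $[k\sigma,k\sigma e^\sigma]$.

Put $d_j=\lceil\tau c_j/w_j\rceil$. The $j$-th ring of $\Lambda$ consists of the $d_j$-th roots of unity multiplied by $e^{s_j}$. Each of its points has the weight $c_j/(2ke^{kL}d_j)$. The number of points is bounded as stated, and $d_jh\ge\tau\sigma^2\ge4$.

It suffices to prove (2.8) for $m=1$ and $p(z)=1-z/a$. The mean of $\log|p|$ over $|z-\lambda|=\delta$ is then $\log(\max\{|a-\lambda|,\delta\}/|a|)$. Let $s=\log|a|$, fix a ring, and write $d=d_j$ and $R=\max\{|a|,e^{s_j}\}$. We claim that the product over this ring satisfies

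$$\prod_\lambda\max\{|a-\lambda|,\delta\}\ \ge\ R^d\max\{1-e^{-d|s-s_j|},\ \delta/2\}. \tag{2.9}$$

The first bound follows from $\prod|a-\lambda|=|a^d-e^{ds_j}|$.

For the second we use that $|1-\zeta|\le|1-\zeta^d|$ in the sector $|\zeta|\le1$, $|\arg\z\zeta|\le\pi/d$. This is clear for $d\le2$. For $d\ge3$ it holds on the arc, and on the two sides $|1-\zeta|\le1\le|1-\zeta^d|$, so the maximum principle applies. Let $\lambda_0$ be a point of the ring nearest to $a$, and take $\zeta=a/\lambda_0$ or its reciprocal. We find that the factors with $\lambda\ne\lambda_0$ have product at least $R^{d-1}$. The remaining factor is at least $\max\{R-1,\delta\}\ge\delta R/2$. This proves (2.9).

Put $\Psi(y)=\min\{\log(2/\delta),-\log(1-e^{-y})\}$. By (2.9) and $c_j/d_j\le w_j/\tau$, the left side of (2.8), multiplied by $2ke^{kL}$, is at least

$$W(s)-1-\frac1\tau\sum_jw_j\Psi(d_j|s-s_j|).$$

It remains to show that the last sum is at most $\tau W(s)$. By monotonicity we need only consider $-L\le s\le0$. There $W(s)\ge e^{-ks}$, and so $w_j\le e^{k|s-s_j|}W(s)$. The node nearest to $s$ contributes at most $e^{\sigma/2}\log(2/\delta)W(s)$. A node that is $l$ places from it has distance between $(l-\frac12)h$ and $(l+\frac12)h$ from $s$. These nodes together contribute at most

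$$2W(s)\sum_{l\ge1}\frac{e^{(l+1/2)/2}}{e^{4l-2}-1}<W(s).$$

The choice of $\tau$ completes the proof. □

The discs act like the wires of a Faraday cage [3]. It is known from homogenization [4] that many small holes act like an absorption term in Laplace's equation, and this suggested the construction. Theorems 2.2 and 2.3 identify an asymptotically optimal cage. It has constant density in the variable $\log z$, together with two heavier rings on the boundary of the annulus.

## 3. Sets on which a polynomial is small.

We now allow $\Lambda$ to have any number of points, and we assume only that some $p\in\mathcal P_n$ is small on it. The discs may then block every ray from the origin. We replace the rays by conformal images of radii, for which we need three classical facts.

**LEMMA 3.1.**

*(a) If a continuum $X$ contains $z$ and meets $\partial B(z,R)$, then the harmonic measure of $\partial B(z,R)$ in $B(z,R)\setminus X$ at $\zeta$ is at most $C(|\zeta-z|/R)^{1/2}$.*

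*(b) If $v\ge0$ is superharmonic in $\mathbb D$ and $\lambda>0$, then*
$$|\{\theta:\ \sup\nolimits_{\rho<1}v(\rho e^{i\theta})>\lambda\}|\le Cv(0)/\lambda .$$

*(c) If $F$ is holomorphic, univalent and zero-free in $\mathbb D$ and $\lambda>0$, then*
$$|\{\theta:\ \sup\nolimits_{\rho<1}|F(\rho e^{i\theta})|>\lambda\}|\le C(|F(0)|/\lambda)^{1/3}.$$

*Proof.* Part (a) is Beurling's estimate [9, Section III.9].

For (c), Koebe's theorem gives $|F'(0)|\le4|F(0)|$. Prawitz's theorem [8, Chapter 2] then bounds $F$ in $H^{1/3}$ by $C|F(0)|$, and the Hardy-Littlewood maximal theorem [7, Chapter 1] gives the result.

Part (b) is a form of Hall's lemma. For harmonic $v$ it is the weak type maximal inequality. For general $v$ we use the Riesz decomposition. The Green's function of $\mathbb D$ is $\log(1/\varrho)$, where $\varrho=|z-\zeta|/|1-\bar\zeta z|$, and

$$\log\frac1\varrho\le\log^+\frac1{2\varrho}+1-\varrho^2\le\log^+\frac1{2\varrho}+(1-|\zeta|^2)\frac{1-|\zeta z|^2}{|1-\bar\zeta z|^2}.$$

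The last term is positive and harmonic in $z$, and at $z=0$ it is at most $2\log(1/|\zeta|)$. On the radius at angular distance $\theta$ from $\zeta$, the first term is at most $\log^+(C(1-|\zeta|)/(|\zeta|\theta))$. The integral of this bound over $\theta$ is at most $C\log(1/|\zeta|)$. Now integrate with respect to the Riesz measure, and apply the weak type inequality and Markov's inequality to the two parts. □

**THEOREM 3.2.** *There is an absolute constant $C_0$ with the following property. Suppose that $\kappa\ge2$, that $t\ge C_0\log(\kappa n)$, and that some $p\in\mathcal P_n$ satisfies $|p|\le\varepsilon$ on $\Lambda$. Then, for $\delta=3\varepsilon$,*

$$g(0)\ge\exp\big(-C\sqrt{1+\alpha}\,\log(2+\alpha)\big). \tag{3.1}$$

*Proof.* We fix a small absolute constant $\eta\le1/32$, specified in Step 3, and choose $C_0$ last.

A factor $1-z/z_j$ with $|z_j|\le1/(2\kappa)$ has modulus at least one on $\Lambda$, so we may delete all such factors from $p$. Let $Z$ be the set of the remaining zeros, and put $u=1+t^{-1}\log|p|$. Then

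$$u(0)=1,\qquad u\le0\ \text{ on }\Lambda,\qquad u(z)\le1+\frac nt\log(1+2\kappa|z|). \tag{3.2}$$

In particular, $u\le1+5\alpha$ for $|z|\le4$.

*Step 1: the energy of $\log g$.* If $z\in\Lambda_\delta$ and $\operatorname{dist}(z,Z)>\sqrt\varepsilon$, then $|p(z)|\le\varepsilon(1-3\sqrt\varepsilon)^{-n}\le2\varepsilon$. Hence

$$z\in\Lambda_\delta\quad\Longrightarrow\quad u(z)\le\tfrac14\ \text{ or }\ \operatorname{dist}(z,Z)\le\sqrt\varepsilon. \tag{3.3}$$

Put $r=\varepsilon^{1/4}$ and $G=\{z:\ u(z)\ge\frac12,\ \operatorname{dist}(z,Z)\ge r\}$. This set does not meet $\Lambda_\delta$.

The flux of $u$ through any level set is at most $2\pi n/t$. So $\min\{1,(4u-1)^+\}$ has Dirichlet integral at most $8\pi n/t$. The same bound holds for (2.2) with $r'=\sqrt\varepsilon$. Lemma 2.1, applied to the minimum of these two functions, gives

$$\int_{\Omega\cap G}|\nabla\log g|^2\le16\pi n/t. \tag{3.4}$$

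*Step 2: nested domains.* Let $a_l=(1+\eta)^l$. For $l\ge1$ let $U_l$ be the component of $\{|z|<3,\ u<a_l\}$ that contains $0$. It is simply connected by the maximum principle. Put $\Gamma_0=\{0\}$ and $\Gamma_l=\partial U_l$. By (3.2), $U_J=B(0,3)$ for some $J\le C\log(2+\alpha)$.

Let $z\in\Gamma_l$ with $|z|<2$. Then $u(z)=a_l$. We claim that, for a suitable $c$,

$$u<a_l+\eta\ \text{ on }\overline{B(z,2d)},\qquad d\equiv c\,\kappa^{-1}(2+\alpha)^{-3}. \tag{3.5}$$

By (3.2), $u<1+\eta$ on the closed disc of radius $d_0=\eta/(4\kappa(2+\alpha))$ about $0$. This proves (3.5) for $l=0$. For $l\ge1$ it shows that the continuum $\overline{U_l}$ has diameter at least $2d_0$. This continuum contains $z$, and $u\le a_l$ on it. Lemma 3.1(a) therefore gives

$$u\le a_l+C(1+5\alpha)(d/d_0)^{1/2}\quad\text{on }\overline{B(z,2d)},$$

and (3.5) follows.

From (3.5) we get $B(z,2d)\subset U_{l+1}$. Moreover, Jensen's formula on the circle of radius $d$ about $\zeta$ gives

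$$u(\zeta)+\frac1t\log\frac d{\operatorname{dist}(\zeta,Z)}\le a_l+\eta\qquad\text{for }|\zeta-z|\le d,\ \zeta\notin Z. \tag{3.6}$$

In particular, $\operatorname{dist}(z,Z)\ge d\varepsilon^\eta$. Note also that $\alpha\le n$, so $1/d\le(\kappa n)^C$.

*Step 3: curves from $z$ to $\Gamma_{l+1}$.* Let $f$ map $\mathbb D$ conformally onto $U_{l+1}$, with $f(0)=z$. By the Schwarz lemma, $|f(\zeta)-z|\le6|\zeta|$. Put $\rho_0=d/6$. Among the curves $\rho\mapsto f(\rho e^{i\theta})$ we discard three families.

(i) *Curves that meet $\{u<a_l/2\}$.* The positive superharmonic function $a_{l+1}-u\circ f$ has the value $\eta a_l$ at $0$. By Lemma 3.1(b), these angles have measure at most $C\eta$. We choose $\eta$ so that this is at most $1/8$.

(ii) *Curves that meet $B(z_j,r)$ for some $z_j\in Z$.* Suppose first that $B(z_j,\sqrt r)\subset U_{l+1}$. By the Schwarz lemma, $f^{-1}(B(z_j,r))$ lies within $2\sqrt r$ of $f^{-1}(z_j)$. Since $|f^{-1}(z_j)|\ge d\varepsilon^\eta/6$, the angles concerned have measure at most $C\varepsilon^{1/8-\eta}/d$.

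Otherwise there is a point $y\notin U_{l+1}$ with $|y-z_j|<\sqrt r$. Lemma 3.1(c), applied to $1/(f-y)$, bounds the measure by $C(\varepsilon^{1/8}/d)^{1/3}$. For large $C_0$ the sum over all $z_j$ is at most $1/8$.

(iii) *Curves with $g(f(\rho_0e^{i\theta}))>8g(z)$.* For $|\zeta|\le\rho_0$ the superharmonic function $v=a_l+\eta-u\circ f$ is nonnegative, and $v(0)=\eta$. By (3.3) and (3.6), $v\ge1/4$ at the points of $f^{-1}(\Lambda_\delta)$ in this disc.

For $\lambda>0$ let $S$ be the set of angles with $g(f(\rho_0e^{i\theta}))>\lambda$, and let $\omega$ be its harmonic measure in $B(0,\rho_0)$. The maximum principle on $B(0,\rho_0)\setminus f^{-1}(\Lambda_\delta)$ gives $g\circ f\ge\lambda(\omega-4v)$. At the origin this reads $g(z)\ge\lambda(|S|-4\eta)$. Letting $\lambda$ decrease to $8g(z)$, we see that the third family has measure at most $1/8+4\eta\le1/4$.

The remaining angles have measure at least $1/2$. Their curves lie in $G_l\equiv G\cap\{a_l/2\le u\le a_{l+1}\}$.

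*Step 4: induction.* Put

$$g_l=\min\{\tfrac12,\ \min\nolimits_{\Gamma_l}g\},\qquad \mathcal E_l=\int_{\Omega\cap G_l}|\nabla\log g|^2 .$$

For $|z|\ge2$ we have $g(z)\ge\log(2/(1+\delta))\ge1/2$. Thus $g_J=1/2$.

Suppose that $g_{l+1}>0$, and let $z\in\Gamma_l$ with $|z|<2$. The remaining curves avoid $\Lambda_\delta$ and approach $\Gamma_{l+1}$, so they lie in $\Omega$. In particular $g(z)>0$ by (iii). Along each of them,

$$\log\frac{g_{l+1}}{8g(z)}\le\int_{\rho_0}^1|\nabla(\log g\circ f)(\rho e^{i\theta})|\,d\rho .$$

Average over the remaining angles, and use the Cauchy-Schwarz inequality and conformal invariance. This gives $g_l>0$ and

$$\log(g_{l+1}/g_l)\le\log8+\{\mathcal E_l\log(1/\rho_0)\}^{1/2}.$$

Each point lies in at most $C$ of the sets $G_l$, so $\sum\mathcal E_l\le Cn/t$ by (3.4). Summing over $l$, we obtain

$$\log\frac1{g(0)}\le CJ+C\Big\{J\,\frac nt\,\big(L+\log(2+\alpha)\big)\Big\}^{1/2}.$$

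Since $L\ge\log2$ and $J\le C\log(2+\alpha)$, this proves (3.1). □

## 4. Precision and the number of MR steps.

We first pass from the Green's function to polynomials of a given degree.

**LEMMA 4.1.** *Suppose that $A$ is normal with spectrum $\Lambda$, that $\|A\|=1$ and $\kappa(A)\le\kappa$, and that $0<6\varepsilon\kappa\le1$. Let $g$ be the Green's function for $K\equiv\Lambda_{3\varepsilon}$. Then, for $m\ge1$,*

$$R_m(A,\varepsilon)\le C\kappa\,\varepsilon^{-2}\operatorname{area}(K)^{1/2}\,e^{-(m-1)g(0)}. \tag{4.1}$$

*Proof.* We use Hörmander's theorem [13, Theorem 4.4.2]. If $\psi$ is subharmonic in $\mathbb C$ and $\int|f|^2e^{-\psi}<\infty$, then $\bar\partial v=f$ has a solution with

$$\int|v|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|f|^2e^{-\psi}.$$

In $B(0,1/(2\kappa))$ write $g=\operatorname{Re}h$ with $h$ holomorphic. Let $\chi$ be a smooth function with compact support in this disc, equal to one for $|z|\le1/(4\kappa)$, and with $|\nabla\chi|\le C\kappa$. Take $\psi=2(m-1)g$ and $f=e^{(m-1)h}\bar\partial\chi/z$. Then $\int|f|^2e^{-\psi}\le C\kappa^2$.

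The function $P=\chi e^{(m-1)h}-zv$ is entire. Since $v$ is holomorphic near $0$, we have $|P(0)|=e^{(m-1)g(0)}$. Since $|P|^2|z|^{-2m-4}$ is integrable at infinity, $P$ is a polynomial of degree at most $m$. On $K$ both $g$ and $\chi$ vanish. Hence $p=P/P(0)\in\mathcal P_m$ satisfies

$$\Big(\int_K|p|^2\Big)^{1/2}\le C\kappa\,e^{-(m-1)g(0)}.$$

Now let $\|E\|\le\varepsilon$. By normality, $\|(zI-A-E)^{-1}\|\le1/\varepsilon$ outside $\Lambda_{2\varepsilon}$. Let $\chi_1$ be a $(1/\varepsilon)$-Lipschitz function that equals one on $\Lambda_{2\varepsilon}$ and vanishes outside $K$. The Cauchy-Pompeiu formula

$$p(A+E)=-\frac1\pi\int p(z)\,\bar\partial\chi_1(z)\,(zI-A-E)^{-1}$$

gives $\|p(A+E)\|\le\varepsilon^{-2}\int_K|p|$. The Cauchy-Schwarz inequality yields (4.1). □

The first half of this proof is the standard $\bar\partial$ construction of nearly extremal polynomials. The second half is an area version of the pseudospectral bound for GMRES [21].

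**THEOREM 4.2.** *Fix $\kappa>1$ and $\beta>0$. Let $M$ be the smallest $m$ such that $R_m(A,\varepsilon)\le\varepsilon^\beta$ for all normal matrices $A$, of any order, with $\|A\|=1$, $\kappa(A)\le\kappa$ and at most $n$ distinct eigenvalues. Suppose that $\varepsilon\to0$, that $\log n=o(t)$, and that $\alpha$ stays bounded away from zero. Then*

$$(\beta-o(1))\,D\big((1-o(1))\alpha\big)\ \le\ \frac Mn\ \le\ (1+\beta+o(1))\,D\big((1+o(1))\alpha\big). \tag{4.2}$$

*In particular, if $\alpha\to\infty$, then*

$$\log\frac Mn=(1+o(1))\Big(\frac{n\log\kappa}{\log(1/\varepsilon)}\Big)^{1/2}. \tag{4.3}$$

*Proof.* We have $\operatorname{area}(K)\le9\pi n\varepsilon^2$. By Lemma 4.1, $R_m(A,\varepsilon)\le\varepsilon^\beta$ as soon as

$$(m-1)g(0)\ge(1+\beta)t+\log(C\kappa\sqrt n).$$

Apply Theorem 2.2 with $\delta=3\varepsilon$ and $\eta=1/t$. Then $\tau=(1-o(1))t$ and $L'=L+o(1)$, which gives the upper bound.

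For the lower bound, take $\Lambda$ and $\mu_\lambda$ from Theorem 2.3 with $\delta=\varepsilon$. Index the coordinates by pairs $(\lambda,l)$ with $\lambda\in\Lambda$ and $0\le l\le m$. Let $A$ and $E$ be diagonal, with the entries $\lambda$ and $\varepsilon e^{2\pi il/(m+1)}$. Let $r_0$ have the entries $(\mu_\lambda/(m+1))^{1/2}$.

For $p\in\mathcal P_m$, the mean of $|p|^2$ over $m+1$ equidistant points of a circle equals its mean over the whole circle. Jensen's inequality and (2.8) therefore give

$$\min_{p\in\mathcal P_m}\|p(A+E)r_0\|\ge\exp\Big(-\frac m{2k\,e^{kL}}\Big). \tag{4.4}$$

It remains to choose the parameters. Fix $0<\eta<1$ and define $k$ by $2k+k^2L=(1-\eta)n/t$. Then $k$ is bounded away from zero. Put $q=\lceil kLt^{1/3}\rceil$. Then $\sigma\sim t^{-1/3}$ and $q=o(n)$, and we can take $\tau=(1+o(1))t$. So $\Lambda$ has at most $n$ points for small $\varepsilon$.

By (4.4) and (2.7), $M\ge\beta(1-\eta)\,n\,D((1-\eta)\alpha)$. Since $\eta$ is arbitrary, the proof is complete. □

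Thus, for fixed $\kappa$, a bounded delay factor on this class requires a number of digits proportional to $n$. Even a delay that is polynomial in $n$ requires at least of order $n/\log^2n$ digits. For $\kappa=2$ and $\varepsilon=e^{-\sqrt n}$, the $n$ steps of exact GMRES become $\exp((\sqrt{\log2}+o(1))\,n^{1/4})$ steps.

The effect already occurs at ordinary values of $\varepsilon$. The hypotheses of Theorem 2.3 hold for

$$\kappa=10,\qquad \delta=10^{-16},\qquad k=5,\qquad q=37,\qquad \tau=45,$$

and then $2ke^{kL}=10^6$. We obtain a normal matrix of large order, with condition number 10, on which exact GMRES always terminates within 4200 steps. By (4.4), there are a perturbation of norm $10^{-16}$ and an initial residual for which one million steps do not reduce the residual norm by a factor of three.

The next theorem does not assume finite termination.

**THEOREM 4.3.** *Suppose that $A$ is normal, that $\|A\|=1$ and $\kappa(A)\le\kappa$ with $\kappa\ge2$, and that $\varepsilon\le(\kappa n)^{-C_0}$. If the exact MR method gives $\|r_n\|\le\varepsilon\|r_0\|$ for every $r_0$, then*

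$$R_m(A,\varepsilon)\le\varepsilon\qquad\text{for all}\qquad m\ge t\,\exp\big(C\sqrt{1+\alpha}\,\log(2+\alpha)\big). \tag{4.5}$$

*Proof.* For a normal matrix, the worst-case relative residual at step $n$ equals $\min_{p\in\mathcal P_n}\max_\Lambda|p|$; see [11, 14]. Hence Theorem 3.2 applies. In Lemma 4.1 we have $\operatorname{area}(K)\le4\pi$, so $(m-1)g(0)\ge Ct$ is sufficient. □

Recall that $t=nL/\alpha$. For fixed $\kappa$ and $\alpha\ge2$, the delay factor in (4.5) is therefore at most $\exp(O(\sqrt\alpha\log\alpha))$. Matrices with $n$ distinct eigenvalues satisfy the hypothesis, so by (4.3) only the factor $\log\alpha$ could be superfluous.

Normality cannot simply be dropped, as a pseudospectral example of a familiar type shows (cf. [21]). Let $S$ be the nilpotent Jordan block of order $\nu=\lceil\log_2(1/\varepsilon)\rceil$. Let $A_0$ be the direct sum of the matrices $\lambda I+S/2$ with $\lambda^{16}=1$. Then $\|A_0\|\ge1$ and $\kappa(A_0)\le3$, and the minimal polynomial has degree $n=16\nu$.

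Every point $z$ of the unit circle lies within $1/4$ of some $\lambda$. The vector with entries $(2(z-\lambda))^j$, $0\le j<\nu$, shows that $z$ is an eigenvalue of a matrix within distance $\varepsilon$ of $A_0$. Take the direct sum of $m+1$ copies of $A_0$, and perturb the $l$-th copy so that it has the eigenvalue $e^{2\pi il/(m+1)}$. If $r_0$ is the sum of the corresponding unit eigenvectors, the MR method stagnates completely for $m$ steps. Here $m$ is arbitrary, while $\alpha$ is bounded.

## 5. Implementations and random errors.

### 5.1. Classical GMRES.

The basis vectors computed by the Householder and modified Gram-Schmidt implementations satisfy

$$A\bar V_m=\bar V_{m+1}\bar H_{m+1,m}+F_m. \tag{5.1}$$

Before breakdown, $\bar H_{m+1,m}$ is an unreduced upper Hessenberg matrix. The norm $\|F_m\|$ is at most the machine precision times a low degree polynomial in the dimensions [6, 12].

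Suppose that $\sigma_{min}(\bar V_m)\ge1/2$, $\|F_m\|\le\varepsilon/2$ and $\varepsilon\kappa\le1/2$. Then $E=-F_m\bar V_m^\dagger$ has norm at most $\varepsilon$, and the columns of $\bar V_m$ span the $m$-th Krylov subspace of $A+E$ and $\bar v_1$. The MR iterate for this pair has norm at most $2\kappa\|\bar v_1\|$. Consequently,

$$\|\hat r_m\|\equiv\min_y\|\bar v_1-A\bar V_my\|\le\big(R_m(A,\varepsilon)+2\varepsilon\kappa\big)\|\bar v_1\|. \tag{5.2}$$

Up to normalization, $\hat r_m$ is the least squares residual by which finite precision convergence is measured in [15, (5.4)].

If the machine precision is small enough for the dimensions, the assumption on $\sigma_{min}(\bar V_m)$ always holds for the Householder implementation. For modified Gram-Schmidt it holds until the residual has reached the level of the attainable accuracy [15, (5.10), (5.12)]. Thus the upper bounds of Section 4 apply to both implementations.

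### 5.2. Random errors.

The perturbation in (4.4) was chosen deliberately. We now show that this is not necessary. Suppose that the Arnoldi process is exact, except that each product $Av_j$ is replaced by $Av_j+f_j$. The entries of $F=[f_1,\dots,f_m]$ are independent centered complex Gaussian variables with variance $\varepsilon^2/N$. Then $V_{m+1}$ has orthonormal columns and $AV_m+F=V_{m+1}H_{m+1,m}$.

**THEOREM 5.1.** *Suppose that $\Lambda$ is given by Theorem 2.3 with $\delta=\varepsilon/(3\sqrt n)$ and has at most $n$ points. Let $A$ be a normal matrix with spectrum $\Lambda$, all of whose eigenvalues have the multiplicity $\nu\ge C(m+\log n)$. Let the unit vector $v_1$ have components of equal norm in all eigenspaces. Then, with probability at least $0.99$,*

$$\min_y\|v_1-AV_my\|\ \ge\ \frac1{3\sqrt n}\exp\Big(-\frac m{2k\,e^{kL}}\Big)-2\varepsilon\kappa. \tag{5.3}$$

*Proof.* Let $n'\le n$ be the number of points of $\Lambda$. Let $Y_\lambda$ be an orthonormal basis of the eigenspace of $\lambda$, and put

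$$X_\lambda=\sqrt{n'}\;Y_\lambda^*[v_1,\ F/\varepsilon].$$

The first column of $X_\lambda$ is a fixed unit vector. Its other entries are independent Gaussian variables with variance $1/\nu$. The standard Gaussian concentration bounds [22, Chapters 3 and 4] give $\|X_\lambda^*X_\lambda-I\|\le3/4$ except with probability $Ce^{-c\nu}$. The same holds for the event $\|F\|\le2\varepsilon$. Hence, with probability at least $0.99$, we have $\|F\|\le2\varepsilon$ and $\sigma_{min}(X_\lambda)\ge1/2$ for all $\lambda$.

The minimizer $y$ in (5.3) has norm at most $\kappa$. Put $\tilde A=A+FV_m^*$. Then $\tilde r=v_1-\tilde AV_my$ differs from $v_1-AV_my$ by at most $2\varepsilon\kappa$, and $\tilde r=p(\tilde A)v_1$ for some $p\in\mathcal P_m$.

Let $\lambda\in\Lambda$ and $|z-\lambda|\le\delta$. Division of $p$ by the linear factor with root $z$ gives

$$\tilde r=p(z)v_1+(\tilde A-zI)V_m\xi$$

for some vector $\xi$. Multiplying by $Y_\lambda^*$, we get

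$$Y_\lambda^*\tilde r=Y_\lambda^*\big(p(z)v_1+F\xi\big)+(\lambda-z)Y_\lambda^*V_m\xi .$$

Therefore

$$\|\tilde r\|\ge\frac{|p(z)|+\varepsilon\|\xi\|}{3\sqrt n}-\delta\|\xi\|=\frac{|p(z)|}{3\sqrt n}.$$

Now maximize over $z\in\Lambda_\delta$ and use (2.8). □

The proof bounds the residual through the matrix $[v_1,(\tilde A-zI)V_m]$. This is a shifted version of the matrix $[r_0\gamma,AV_m]$ used in [15].

If $\log n=o(t)$, the smaller value of $\delta$ and the factor $3\sqrt n$ do not affect the asymptotics. For $\beta<1$, the lower bound in (4.2) therefore also holds for Gaussian errors, with probability at least $0.99$.

## 6. Conclusions.

Backward stability does not preserve the speed of an MR method, even for well-conditioned normal matrices. For normal matrices with $n$ distinct eigenvalues and fixed $\kappa$, the worst-case delay is described by the function $D$ in (1.3), in the sense of Theorem 4.2. For large $\alpha$ it is exponential in $\sqrt\alpha$. Theorem 4.3 extends this exponent to arbitrary normal matrices, up to a logarithmic factor.

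Three questions remain open. We have not determined the constant between $\beta$ and $1+\beta$ in (4.2). We do not know whether the logarithm in (4.5) can be removed. Finally, our lower bounds concern norm-bounded perturbations and Gaussian errors. They show that a normwise error analysis cannot give better guarantees, but they do not show that a particular floating point code attains the delay.

## REFERENCES

[1] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

[2] A. K. Carr, E. de Sturler, and M. Embree, *Analysis of GMRES for low-rank and small-norm perturbations of the identity matrix*, arXiv:2210.12053, 2022.

[3] S. J. Chapman, D. P. Hewett, and L. N. Trefethen, *Mathematics of the Faraday cage*, SIAM Rev., 57 (2015), pp. 398–417.

[4] D. Cioranescu and F. Murat, *A strange term coming from nowhere*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997, pp. 45–93.

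[5] T. A. Driscoll, K.-C. Toh, and L. N. Trefethen, *From potential theory to matrix iterations in six steps*, SIAM Rev., 40 (1998), pp. 547–578.

[6] J. Drkošová, A. Greenbaum, M. Rozložník, and Z. Strakoš, *Numerical stability of GMRES*, BIT, 35 (1995), pp. 309–330.

[7] P. L. Duren, *Theory of $H^p$ spaces*, Academic Press, 1970.

[8] P. L. Duren, *Univalent functions*, Springer, 1983.

[9] J. B. Garnett and D. E. Marshall, *Harmonic measure*, Cambridge University Press, 2005.

[10] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[11] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[12] A. Greenbaum, M. Rozložník, and Z. Strakoš, *Numerical behaviour of the modified Gram-Schmidt GMRES implementation*, BIT, 37 (1997), pp. 706–719.

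[13] L. Hörmander, *An introduction to complex analysis in several variables*, 3rd ed., North-Holland, 1990.

[14] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

[15] J. Liesen, M. Rozložník, and Z. Strakoš, *On convergence and implementation of minimal residual Krylov subspace methods for unsymmetric linear systems*, preprint. Revised as *Least squares residuals and minimal residual methods*, SIAM J. Sci. Comput., 23 (2002), pp. 1503–1525. Equation numbers refer to the preprint.

[16] J. Moser, *On Harnack's theorem for elliptic differential equations*, Comm. Pure Appl. Math., 14 (1961), pp. 577–591.

[17] C. Musco, C. Musco, and A. Sidford, *Stability of the Lanczos method for matrix function approximation*, in Proc. 29th ACM-SIAM Symposium on Discrete Algorithms, 2018; arXiv:1708.07788.

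[18] C. C. Paige, M. Rozložník, and Z. Strakoš, *Modified Gram-Schmidt (MGS), least squares, and backward stability of MGS-GMRES*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 264–284.

[19] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[20] J. A. Sifuentes, M. Embree, and R. B. Morgan, *GMRES convergence for perturbed coefficient matrices, with application to approximate deflation preconditioning*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1066–1088.

[21] L. N. Trefethen and M. Embree, *Spectra and pseudospectra*, Princeton University Press, 2005.

[22] R. Vershynin, *High-dimensional probability*, Cambridge University Press, 2018.
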